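# Classifying the Liftings of Relative Likelihood from Worlds to Finite Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial preorder on finitely many worlds can be extended to a preorder on sets of worlds in many ways. We consider all rules for doing so that respect set inclusion, depend only on the worlds being compared, preserve a comparison when the same worlds are added to both sides, and are unaffected when every world is split in the same way. Exactly three such rules ever make a set at least as likely as a larger one: Lewis's rule, the Dershowitz–Manna rule, and the rule that counts the most likely worlds. Every other rule is the injection rule, is of one of 39 types that compare sizes first, or is governed by a real threshold. This determines the rule on total preorders, apart from exact ties at the threshold. On partial preorders two further kinds of variation occur, and we bound both. For rules representable by sets of probability measures the splitting assumption is unnecessary, and there are exactly five ways to compare sets of equal size.

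## 1. Introduction

Let $\succeq$ be a partial preorder on a set of worlds, with $u\succeq v$ read as "$u$ is at least as likely as $v$". Claims about likelihood usually concern propositions. To interpret them we need a rule that *lifts* $\succeq$ to sets of worlds.

Several rules are in use. For Lewis (1973), $U$ is at least as likely as $V$ if each world of $V$ is matched by a world of $U$ that is at least as likely. Holliday and Icard (2013) require the matching to be injective. Dershowitz and Manna (1979) first cancel what the two sides have in common.

Halpern (1997) studied Lewis's rule for partial preorders. He listed a number of alternatives, remarked that minimal requirements do not single one out, and suggested that Lewis's rule might be characterized by its properties. His own choice rested on the connection with default reasoning. The question that remains is what the possible rules are.

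We address this question for finite sets, under five axioms that all three of these rules satisfy. A lifting must be defined for every finite partial preorder. We assume neither totality, nor continuity, nor cancellation, nor definability in any logic. The results are these.

1. Exactly three liftings ever make a set at least as likely as a larger set: Lewis's, Dershowitz and Manna's, and one that counts the most likely worlds.
2. Every other lifting is the injection lifting, is of one of 39 *size-first* types, or is of *threshold* type. The type determines the lifting on total preorders, except for ties at the threshold. On partial preorders, a size-first lifting may omit certain comparisons between disconnected sets of equal size, and a threshold may drop as far as its square root. Both things do happen.
3. If a rule is represented by sets of probability measures, the fifth axiom can be dropped. Apart from the injection lifting and those of threshold type, there are exactly eight such rules.

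It follows that exactly four liftings give no credit for a world that is incomparable with all the others under consideration. It also follows that Halpern's strict order, the one that supports default reasoning, is the only nontrivial irreflexive notion of "overwhelmingly more likely" that any lifting produces.

Section 2 gives the axioms and the list of liftings. Section 3 states the classification and its consequences. Section 4 discusses earlier work, and Section 5 says what is left open. The longer proofs are collected in Appendix A.

## 2. Liftings

A *frame* is a finite nonempty set $W$ with a preorder $\succeq$. We write $\succ$ for its strict part and $\sim$ for its symmetric part. Given frames $W$ and $Q$, let $W[Q]$ be the frame on $W\times Q$ in which $(u,x)\succeq(v,y)$ iff either $u\succ v$, or $u\sim v$ and $x\succeq y$.

**Definition 2.1:** A *lifting* assigns to every frame $W$ a relation $\unrhd$ on $2^W$, subject to the following axioms.

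A1. $\unrhd$ is reflexive and transitive, and $U\unrhd\emptyset$ for all $U$.

A2. $\{u\}\unrhd\{v\}$ iff $u\succeq v$.

A3. If $U\unrhd V$ and $X$ is disjoint from $U\cup V$, then $U\cup X\unrhd V\cup X$.

A4. If $f:W\to W'$ is injective and preserves and reflects the preorder, then $U\unrhd V$ iff $f(U)\unrhd f(V)$.

A5. For every frame $Q$, we have $U\unrhd V$ in $W$ iff $U\times Q\unrhd V\times Q$ in $W[Q]$.

The lifting *accepts* the pair $(U,V)$ if $U\unrhd V$. ∎

A3 is one direction of de Finetti's additivity axiom. Together with A1, it makes every set at least as likely as its subsets. A4 says that only the order on $U\cup V$ matters. A5 concerns the addition of a new issue that splits every world in the same way and serves only to break ties. Such an issue should not change comparisons between propositions that do not mention it.

Some axiom of this last kind is needed. For each $n$, requiring $\min(n,|U\cap A|)\ge\min(n,|V\cap A|)$ for all upward-closed sets $A$ gives a rule satisfying A1–A4. Under this rule, $n$ equally likely worlds are as likely as $n+1$.

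We now describe the liftings. Given $U$ and $V$, call a $\sim$-class $p$ a *surplus* if $|U\cap p|>|V\cap p|$, and a *deficit* if $|U\cap p|<|V\cap p|$. There are four *top tests* for $(U,V)$, in increasing order of strength.

- $T_0$: no condition.
- $T_1$: for each $v\in V$ there is $u\in U$ with $u\succeq v$.
- $T_2$: no class that is maximal among those meeting $U\cup V$ is a deficit.
- $T_3$: every deficit lies strictly below a surplus.

$T_1$ is Lewis's rule, which Halpern writes $\succeq^s$. $T_2$ counts the most likely worlds. $T_3$ is the reflexive form of the Dershowitz–Manna order, applied to multisets of classes. The pair $(U,V)$ passes the *bottom test* $B_j$ if $(V,U)$ passes $T_j$ when the order on worlds is reversed.

**Example 2.2:** Let $u\succ v\sim v'$. The pair $(\{u\},\{v,v'\})$ passes $T_3$. The pair $(\{u\},\{u,v\})$ passes $T_2$ but not $T_3$. The pair $(\{v\},\{v,v'\})$ passes $T_1$ but not $T_2$. ∎

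Next, match as many worlds $v\in V$ as possible with distinct worlds $u\in U$ such that $u\succeq v$. Let $m$ and $k$ be the numbers of worlds left over in $V$ and in $U$, respectively. By the deficiency form of Hall's theorem (Ore, 1955),

$$m=\max_{A\text{ upward closed}}\bigl(|V\cap A|-|U\cap A|\bigr),\qquad k=m+|U|-|V|.\tag{1}$$

We use these numbers and the tests to define three kinds of rule.

- The *injection lifting* $I$ accepts $(U,V)$ iff $m=0$.
- The *size-first lifting* $S_{h,i,j}$ accepts $(U,V)$ iff either $|U|>|V|$ and the pair passes $T_h$, or $|U|=|V|$ and it passes $T_i$ and $B_j$. Here $0\le h\le i\le3$, $0\le j\le3$, and $(i,j)\ne(0,0)$, which gives 39 possibilities.
- The *threshold lifting* $R_{h,\lambda}$ accepts $(U,V)$ iff either $m=0$, or $k>\lambda m$ and the pair passes $T_h$. Here $0\le h\le3$ and $\lambda\ge1$ is real.

**Proposition 2.3:** *The rules $T_1$, $T_2$, $T_3$, $I$, $S_{h,i,j}$, and $R_{h,\lambda}$ are liftings. Any two of them differ on some totally preordered frame.*

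**Proof:** Deferred to Appendix A. ∎

## 3. The Classification

Every lifting accepts the pairs with $m=0$, as we show in the appendix. We divide the liftings according to what else they accept.

**Theorem 3.1:** *A lifting that accepts some pair with $|U|<|V|$ is $T_1$, $T_2$, or $T_3$.*

**Proof:** Deferred to Appendix A. ∎

For the next case, form a graph on the surpluses and deficits by joining those that are comparable. The pair $(U,V)$ is *balanced* if each connected component contains as many worlds of $U$ as of $V$. In a totally preordered frame, every pair with $|U|=|V|$ is balanced.

**Theorem 3.2:** *Suppose that a lifting $\unrhd$ accepts no pair with $|U|<|V|$, but accepts some pair with $|U|=|V|$ and $m>0$. Then there is a unique $S_{h,i,j}$ such that*

*(a) every pair accepted by $\unrhd$ is accepted by $S_{h,i,j}$;*

*(b) every pair accepted by $S_{h,i,j}$ is accepted by $\unrhd$, except possibly when $i,j\ge1$, $|U|=|V|$, and the pair is unbalanced.*

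**Proof:** Deferred to Appendix A. ∎

Call a lifting *persistent* if accepted pairs remain accepted when the preorder on worlds is extended in a way that preserves both $\succeq$ and $\succ$.

**Theorem 3.3:** *Suppose that $\unrhd$ is a lifting other than $I$, and that every accepted pair with $m>0$ has $|U|>|V|$. Then there are $h\in\{0,1,2,3\}$ and a real $\lambda\ge1$ such that*

*(a) $\unrhd$ accepts every pair that $R_{h,\lambda}$ accepts;*

*(b) every accepted pair passes $T_h$ and has $k\ge\sqrt\lambda\,m$;*

*(c) if the frame is totally preordered, or the lifting is persistent, then every accepted pair has $k\ge\lambda m$.*

**Proof:** Deferred to Appendix A. ∎

These three theorems cover every lifting other than $I$. Under either hypothesis of part (c), only the ties $k=\lambda m$ are undecided. In general, the square root in part (b) cannot be improved.

**Example 3.4:** Consider the order-preserving maps $\mu:W\to\{1,2,4\}$ under which every world of value 1 is strictly below every world of value 4. Accept $(U,V)$ if $\sum_U\mu\ge\sum_V\mu$ for all such $\mu$.

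A1–A3 are clear. For A4, extend $\mu$ to a larger frame by using 1 on the downward closure of $\mu^{-1}(1)$, 4 on the upward closure of $\mu^{-1}(4)$, and 2 elsewhere. For A5, restrict maps on $W[Q]$ to the slices $W\times\{x\}$, and compose maps on $W$ with the projection.

The maps with values in $\{2,4\}$ show that accepted pairs have $k\ge2m$, so Theorem 3.3 applies. On total preorders a pair is accepted iff $k\ge4m$, so $\lambda=4$. Yet two equally likely worlds are together at least as likely as one world incomparable with them, and there $k=2m$. ∎

We turn to probability. A *probabilistic rule* is an assignment of relations to frames that satisfies A2 and A4 and has the following property: each frame has a set of probability measures such that $U\unrhd V$ iff $\mu(U)\ge\mu(V)$ for all $\mu$ in the set. We do not assume A5. For $h\in\{0,3\}$, let $S^*_{h,3,3}$ be $S_{h,3,3}$ with the unbalanced pairs of equal size removed.

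**Theorem 3.5:** *Theorems 3.1–3.3 hold for probabilistic rules, with all test indices in $\{0,3\}$. Exactly eight probabilistic rules accept some pair with $|U|\le|V|$ and $m>0$:*

$$T_3,\quad S_{0,0,3},\quad S_{0,3,0},\quad S_{3,3,0},\quad S_{0,3,3},\quad S_{3,3,3},\quad S^*_{0,3,3},\quad S^*_{3,3,3}.$$

*All eight are liftings.*

**Proof:** Deferred to Appendix A. ∎

Thus a probabilistic rule compares sets of equal size in one of exactly five ways: by $I$, by $T_3$, by $B_3$, by $T_3$ and $B_3$ together, or by these two together with balance. The last two ways differ only on partial preorders. They show that the exception in Theorem 3.2(b) is needed.

The classification yields characterizations of the familiar rules. Say that a lifting *respects incomparability* if $U\cup\{w\}\unrhd V$ implies $U\unrhd V$ whenever $w$ is incomparable with every world in $U\cup V$. It has the *union property* if $U\unrhd V$ and $U\unrhd V'$ imply $U\unrhd V\cup V'$.

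**Corollary 3.6:**

*(a) Exactly four liftings respect incomparability: $I$, $T_1$, $T_2$, and $T_3$.*

*(b) Lewis's rule $T_1$ is the only lifting with the union property.*

*(c) Exactly nine liftings take total preorders to total preorders: $T_t$, $S_{0,t,0}$, and $S_{0,0,t}$, for $t=1,2,3$.*

**Proof:** Let $u\succ v\sim v'\succ w$.

For (a), the four liftings clearly respect incomparability. Add a set $X$ of worlds, each incomparable with all other worlds. The pair $(\{u\}\cup X,\{v,v'\})$ passes $T_3$ and has $m=1$ and $k=|X|$. A lifting covered by Theorem 3.2 or 3.3 accepts it when $X$ is large. If that lifting respected incomparability, we could remove the worlds of $X$ one at a time. This would give $\{u\}\unrhd\{v,v'\}$, which neither theorem allows.

For (b), $T_1$ has the union property. Conversely, the property gives $\{v\}\unrhd\{v,v'\}$, so Theorem 3.1 and Example 2.2 apply.

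For (c), the nine liftings are total on total preorders by inspection. The sets $\{u,w\}$ and $\{v,v'\}$ are incomparable under $I$, in the case of Theorem 3.3, and in the case of Theorem 3.2 when $i,j\ge1$. In the case of Theorem 3.2 with $h\ge1$, the sets $\{u\}$ and $\{v,v'\}$ are incomparable. ∎

Finally, consider default reasoning. For finite sets, Halpern writes $U\succ^sV$ if $U\ne\emptyset$ and every world of $V$ is strictly below a world of $U$. Given a lifting, say that $U$ *overwhelms* $V$ if $U\neq\emptyset$ and $U\unrhd V$ holds however many new worlds we add to $V$, each exactly as likely as some old world of $V$.

**Corollary 3.7:** *Under $T_2$ and $T_3$, $U$ overwhelms $V$ iff $U\succ^sV$. Under $T_1$, every nonempty set overwhelms itself. Under every other lifting, only the empty set is overwhelmed.*

**Proof:** For nonempty $U$, we have $U\succ^sV$ iff no maximal class of $U\cup V$ meets $V$. If no such class meets $V$, then $T_3$ continues to hold when worlds are added, and so does $T_2$. If one does, then enough additions make it a deficit, and both tests fail. The claim about $T_1$ is immediate. The last claim follows from Theorem 3.1. ∎

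## 4. Related Work

Our starting point is the work of Halpern (1997), who axiomatized $\succ^s$ and related it to default reasoning. His alternative $\rhd_4$ is $T_3$ when the order on worlds is antisymmetric. Kratzer (1991) used Lewis's rule in the semantics of natural language. The injection lifting was proposed as a replacement by Holliday and Icard (2013). Harrison-Trainor, Holliday, and Icard (2017, 2018) represented it by sets of probability measures and showed that its logic is that of imprecise probability. These papers analyze particular rules, whereas we quantify over all rules satisfying the axioms. Chang (2026) also considers liftings in general, and shows that it is undecidable whether a first-order definable lifting preserves transitivity. Axiom A3 appears in the work of Dubois (1986) on decomposable confidence measures.

In term rewriting, Jouannaud and Lescanne (1982) proved a maximality property of the Dershowitz–Manna order among extensions that are monotone in the underlying order. Persistence is our version of their monotonicity. Martin (1989) described multiset orders by cones, and we use that viewpoint for Theorem 3.5. Our proofs treat a comparison as a conversion of one resource into another. This reading, and the repeated use of a catalyst in W5 below, are standard for ordered commutative monoids (Fritz, 2017).

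Social choice theory has a large literature on ranking sets, much of it devoted to impossibility results (Kannai & Peleg, 1984; Barberà, Bossert, & Pattanaik, 2004; Maly, 2022). The closest precursor of our classification that we know is the joint characterization of leximin and leximax by d'Aspremont and Gevers (1977). On total preorders and sets of equal size, these two rules are $B_3$ and $T_3$. That characterization assumes totally ordered levels, a total ranking, and two-way separability, none of which we assume. The same two rules and stochastic dominance, which corresponds to $I$, are standard ways of extending an order to lotteries (Cho, 2016). Thus many of the tests above are familiar. What is new, to our knowledge, is the proof that the list is exhaustive in the sense of Section 3.

## 5. Conclusion

Under A1–A5, a rule for relative likelihood either never lets a set match a larger one, or is one of three. If incomparable worlds are to give no support, the only other option is the injection lifting. Halpern's strict order, originally chosen for its link with default reasoning, is the only nontrivial irreflexive form of overwhelming likelihood that these axioms allow.

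We have not classified the ties at a threshold, the variation between $\sqrt\lambda$ and $\lambda$ for nonpersistent liftings, or the unbalanced pairs accepted by nonprobabilistic size-first liftings. Comparisons between infinite sets are also outside the scope of these results.

## Appendix A. Proofs

### Weights

A *weight* on a finite poset $P$ is a function from $P$ to the nonnegative rationals. Its *mass* is $|a|=a(P)$. We identify a point with the unit weight at that point. All scalars other than $\lambda$ are rational.

A set of worlds determines an integer weight on the poset of $\sim$-classes. The tests, balance, and formula (1) make sense for arbitrary weights. Clearing denominators shows that the matching interpretation of (1) carries over too. For a poset $Q$, let $a[Q]$ be the weight $(p,x)\mapsto a(p)$ on $P[Q]$.

Say that a weight $c$ *$t$-covers* a point $p$ if one of the following holds:

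- $t=0$;
- $t\le1$ and $c(p)>0$;
- $t\le2$ and $c(u)>0$ for some $u>p$.

Nothing is 3-covered, and the $t$-covered points form a downward-closed set. *Covering from below* is the same notion in the reversed order.

Let $D$ be the set of surpluses and deficits of $(a,b)$. Above a maximal point of $D$, the weights $a$ and $b$ agree. By examining these maximal points we obtain the following description of the tests.

(C) *The pair $(a,b)$ passes $T_t$ iff every deficit is strictly below a surplus or is $t$-covered by $\min(a,b)$. The dual statement holds for $B_t$.*

**Proof of Proposition 2.3:** We first check that the tests are transitive. This is clear for $T_0$ and $T_1$. Suppose that $(a,b)$ and $(b,e)$ pass $T_2$. At each maximal point of the support of $a+b+e$, we have $a\ge b\ge e$, and hence $a>0$. These are therefore exactly the maximal points of the support of $a+e$, so $(a,e)$ passes $T_2$.

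Suppose instead that both pairs pass $T_3$. Among the points where $a,b,e$ are not all equal, each maximal one has $a\ge b\ge e$, and so is a surplus of $(a,e)$. Thus $(a,e)$ passes $T_3$. The bottom tests are dual.

Since $T_i$ implies $T_h$ for $h\le i$, the rule $S_{h,i,j}$ is transitive. By (1), $m$ is subadditive under composition of pairs. Hence $k-\lambda m=|a|-|b|-(\lambda-1)m$ is superadditive, and it is nonnegative when $m=0$. Also, $m=0$ implies $T_3$, as we see by taking $A$ in (1) to be the upward closure of a maximal point of $D$. So $I$ and $R_{h,\lambda}$ are transitive.

The rest of A1 is immediate, as are A2 and A4. Adding a weight to both sides preserves $a-b$ and increases $\min(a,b)$, so (C) and (1) give A3.

For A5, a deficit $(p,x)$ with $x$ a maximal class of $Q$ meets the condition in (C) iff $p$ does. All other deficits lie below these. So the top tests are unchanged, and dually so are the bottom tests. The numbers $m$ and $k$ are multiplied by $|Q|$: copy a maximum matching into each slice, and use $A\times Q$ in (1).

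To separate the liftings, take a chain $w<q<p<u$ and put $c_0=0$, $c_1=p$, $c_2=u$.

- The pair $(u,2p)$ separates $T_1,T_2,T_3$ from the rest. Example 2.2 separates them from each other.
- The pair $(u+2q,2p+w)$ separates the size-first liftings from $I$ and the threshold liftings.
- The pair $(c_t+2q,c_t+p+w)$ passes $B_3$ and $T_t$ but not $T_{t+1}$. These pairs and their duals determine $i$ and $j$.
- The pairs $(c_t+nq,c_t+p)$, for large $n$, determine $h$.
- The pairs $(u+nq,(n'+1)p)$ pass $T_3$ and have $k=n$ and $m=n'$. They determine $\lambda$ and distinguish $I$. ∎

From now on, fix a lifting. By A1–A3, exchanging a world for an equally likely one yields an equivalent set. So, by A4, acceptance depends only on the two weights and the order on their supports. Taking $Q$ in A5 to consist of $n$ equally likely worlds shows that $a\unrhd b$ iff $na\unrhd nb$. We can therefore extend $\unrhd$ to rational weights. The extension has these properties.

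W1. It is a preorder with $a\unrhd0$. Comparisons can be added, and multiplied by nonnegative scalars.

W2. For points, $p\unrhd q$ iff $p\ge q$.

W3. Comparisons are preserved and reflected by poset embeddings.

W4. For each nonempty finite poset $Q$, $a\unrhd b$ iff $a[Q]\unrhd b[Q]$.

W5. If $c+a\unrhd c+b$ and the support of $c'$ contains that of $c$, then $c'+a\unrhd c'+b$.

Addition in W1 follows from transitivity and A3, applied in a frame with large enough classes. For W5, iterate the hypothesis to get $c+na\unrhd c+nb$, divide by $n$, and add $c'-c/n$ for large $n$.

We read $a\unrhd b$ as "$a$ can be converted into $b$". Mass can always be moved down or discarded, so every pair with $m=0$ is accepted. By W5, conversions that use a catalyst $c$ can be rescaled and added with $c$ held fixed. By W3, we may adjoin auxiliary points. An adjoined point has only the stated comparabilities and those forced by transitivity.

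Let $h$ be the largest index such that all accepted pairs pass $T_h$. Let $i$ and $j$ be the largest indices such that all accepted pairs of equal mass pass $T_i$ and $B_j$. Clearly $h\le i$.

### Three lemmas

The first lemma extracts a simple conversion from any accepted pair outside $I$.

**Lemma A.1:** *Suppose $a\unrhd b$ on $P$. Let $A$ be upward closed, with complement $\bar A$, and suppose $m=b(A)-a(A)>0$ and $k=a(\bar A)-b(\bar A)\ge0$. If $p$ and $q$ are incomparable and strictly between $w$ and $u$, then*

$$\epsilon u+(k/m)\,q\ \unrhd\ \epsilon w+p\qquad\text{for all }\epsilon>0.$$

*If $P$ is a chain or the lifting is persistent, the same holds for $w<q<p<u$.*

**Proof:** Put $\alpha=a(A)$ and $\beta=b(\bar A)$. Adjoin $p_0$ below $A$, $q_1$ above $\bar A$, $q_0$ below $P\cup\{q_1\}$, and $p_1$ above $P$. Then

$$\alpha p_1+(\beta+k)q_1\ \unrhd\ a\ \unrhd\ b\ \unrhd\ (\alpha+m)p_0+\beta q_0.$$

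The only relations among the four new points are $p_0<p_1$, $q_0<q_1$, and $q_0<p_1$.

Now take points $p_l,q_l$ for $0\le l\le n$, with $p_l<p_{l'}$, $q_l<q_{l'}$, and $q_l<p_{l'}$ whenever $l<l'$. By W3, the conversion above applies between any two consecutive levels. Apply it $n$ times, starting at the top. After each step, move the unused mass from $q_l$ to $q_{l-1}$, and move the gain $m$ down to $p_0$. This gives

$$\alpha p_n+(\beta+nk)q_n\ \unrhd\ (\alpha+nm)p_0+\beta q_0.$$

Adjoining a greatest point $u$ and a least point $w$, we get

$$(\alpha+\beta)u+nk\,q_n\ \unrhd\ (\alpha+\beta)w+nm\,p_0.$$

The points $q_n$ and $p_0$ are incomparable. Divide by $nm$, take $n$ large, and add a multiple of $u\unrhd w$.

In the last two cases we may assume that all of $A$ is above all of $\bar A$. Adjoin the four points so that $q_0<\bar A<q_1<p_0<A<p_1$. Then repeat the argument in the chain $q_0<\dots<q_n<p_0<\dots<p_n$. ∎

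Any two points strictly between $w$ and $u$ are incomparable with a new point adjoined between $w$ and $u$, so we can apply the lemma twice. In particular, if some accepted pair of equal mass has $m>0$, then

$$\epsilon u+q\ \unrhd\ \epsilon w+p\qquad\text{for all }\epsilon>0\text{ and all }p,q\text{ strictly between }w\text{ and }u.\tag{2}$$

Call $\rho\ge0$ a *rate* if $\epsilon u+\rho q\unrhd p$ for all $\epsilon>0$ whenever $q<p<u$. The same conversion then holds for arbitrary $q$, since its mass can first be moved to a new least point. For an accepted pair with $m>0$, two applications of Lemma A.1 show that $(k/m)^2$ is a rate. If the pair lies on a chain, or the lifting is persistent, then $k/m$ is a rate.

The next lemma shows that one failure of a test allows mass to be raised to every covered point.

**Lemma A.2:** *Suppose that an accepted pair fails $T_{t+1}$, where $t\le2$.*

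*(a) There is an $N\ge 0$ such that $c+Nq\unrhd c+p$ whenever $c$ $t$-covers $p$ and $q$ is any point. If $0$ is a rate, then $t\ge1$ and we can take $N=0$.*

*(b) Suppose also that the pair has equal masses. If $c$ $t$-covers $p$ and $w<q<p$, then $c+(\gamma+\eta)q\unrhd c+\gamma p+\eta w$ for all $\gamma,\eta>0$.*

**Proof:** Let $(a,b)$ be the pair, and restrict the poset to the support of $a+b$. By (C), some deficit $v$ is maximal in $D$ and is not $(t+1)$-covered by $\min(a,b)$. Let $A$ be its upward closure and let $g=a|_A$. After rescaling, $b|_A=g+v$. If $t\le1$ then $A=\{v\}$, and if $t=0$ then also $g=0$. The pair has $m>0$, so a rate $\rho$ exists. In case (b), (2) holds as well.

Adjoin $y'$ above $\bar A$, $y$ above $y'$, $q$ below everything, and $w$ below $q$. Both $y$ and $y'$ are incomparable with all of $A$. With $\kappa=a(\bar A)$ and $\beta=b(\bar A)$, we have

$$g+\kappa y'\ \unrhd\ g+v+\beta q.$$

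We claim that

$$g+\epsilon y+rq\ \unrhd\ g+v+r'w\tag{3}$$

for the following parameters.

- In case (a), take $\epsilon=1/2$, $r=\kappa\rho$, and $r'=0$. Then (3) follows from $\epsilon y+\kappa\rho q\unrhd\kappa y'$.
- In case (b), take any $\epsilon\in(0,1)$, $r=1+\epsilon$, and $r'=2\epsilon$. Here $\kappa=\beta+1$, so (2) gives $g+\epsilon y+(\beta+1)q\unrhd g+v+\beta q+\epsilon w$. By W5 we may replace the catalyst $g+\beta q$ by $g+\epsilon q$. Moving the final $\epsilon q$ down to $w$ gives (3).

We next eliminate $y$ from (3). Consider any chain $w<q<p$.

Suppose $t=0$. Adjoin $q'$ between $w$ and $q$, and $z$ above $q'$. The point $z$ is incomparable with both $q$ and $p$, so (3) gives

$$\epsilon^2q+\epsilon rq'\ \unrhd\ \epsilon z+\epsilon r'w
\qquad\text{and}\qquad
\epsilon z+rq'\ \unrhd\ p+r'w.$$

Therefore

$$(r+\epsilon r+\epsilon^2)\,q\ \unrhd\ p+(1+\epsilon)r'w.\tag{4}$$

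Suppose $t\ge1$. Let $Q$ consist of two mutually incomparable copies of $A$, with least points $v_1$ and $v_2$. Add a point $u>p$ to the chain, and replace each of its points by a copy of $Q$. Put $\bar v=\frac12(u,v_1)+\frac12(u,v_2)$.

For $x\in Q$, apply (3) to each copy of $A$ in $\{u\}\times Q$. The least point of the other copy plays the role of $y$, and $(q,x)$ and $(w,x)$ play those of $q$ and $w$. Averaging the two instances and using W5, we get

$$u[Q]+r\cdot(q,x)\ \unrhd\ u[Q]+(1-\epsilon)\bar v+r'\cdot(w,x).$$

Sum over $x$. We have $|Q|\bar v\unrhd p[Q]$, and if $t=1$ then $|Q|\bar v=u[Q]$. By W4, it follows that $u+rq\unrhd u+(1-\epsilon)p+r'w$, and that for $t=1$ this also holds with $u$ in place of $p$. So, by W5, whenever $c$ $t$-covers $p$,

$$c+rq\ \unrhd\ c+(1-\epsilon)p+r'w.\tag{5}$$

In case (a), (4) or (5) supplies $N$. An arbitrary $q$ is handled by first moving its mass to a new least point. If $\rho=0$, then (4) would give $\frac14q\unrhd p$ for $q<p$, contrary to W2. So $t\ge1$, and (5) gives $N=0$.

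In case (b), the two sides of (4) have equal mass, as do those of (5). Letting $\epsilon$ tend to 0 gives the claim for arbitrarily small ratios $\eta/\gamma$. Larger ratios follow by adding a multiple of $q\unrhd w$. ∎

The proofs of (2) and Lemma A.2(b) never discard mass. The properties they use survive if we reverse both the order on points and the direction of conversion. We therefore have the dual of Lemma A.2(b). If $c$ $j$-covers $q$ from below and $q<z<u$, then

$$c+\gamma q+\eta u\ \unrhd\ c+(\gamma+\eta)z\qquad\text{for all }\gamma,\eta>0.\tag{6}$$

**Lemma A.3:** *If $\rho$ is a rate, then every pair that passes $T_h$ and has $k>\rho m$ is accepted.*

**Proof:** We first show that if $c$ $h$-covers $p$, $q<p$, and $\sigma>\rho$, then

$$c+\sigma q\ \unrhd\ c+p.\tag{7}$$

Here $h\le2$, so Lemma A.2(a) applies with $t=h$. If $h=0$, adjoin $u>p$ and use $(\epsilon N+\rho)q\unrhd\epsilon u+\rho q\unrhd p$ with $\epsilon$ small.

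Otherwise, let $Q$ be a chain of $n$ points. Write $p_1<\dots<p_n$ for the copies of $p$, and $q_1$ for the least copy of $q$. Since $c[Q]$ $h$-covers $p_n$, we have $c[Q]+2Nq_1\unrhd c[Q]+2p_n$. Since $\rho$ is a rate, $p_n+(n-1)\rho q_1\unrhd p_1+\dots+p_{n-1}$. For large $n$ we have $2N+(n-1)\rho\le n\sigma$. Hence $c[Q]+\sigma q[Q]\unrhd c[Q]+p[Q]$, and W4 gives (7).

Now let $(a,b)$ be as in the statement. We may assume $m>0$. Write $a=c+a'$ and $b=c+b'$, where $c=\min(a,b)$. A maximum matching gives $a'=a_1+a_2$ and $b'=b_1+b_2$, with $a_1\unrhd b_1$, $|a_2|=k$, and $|b_2|=m$. Choose $\delta\in(0,1)$ so small that

$$b_3=b_2+\delta b_1\qquad\text{satisfies}\qquad\sigma:=(1-\delta)k/|b_3|>\rho.$$

Adjoin a least point $q$. Each deficit $d$ satisfies

$$c+(\delta/|b_3|)\,a'+\sigma q\ \unrhd\ c+d.$$

Indeed, by (C), either $d$ lies below a surplus and we use the rate $\rho$, or (7) applies. Multiply by $b_3(d)$ and sum. Since $a_2\unrhd kq$, we obtain $c+\delta a'+(1-\delta)a_2\unrhd c+b_3$. Adding $(1-\delta)a_1\unrhd(1-\delta)b_1$ gives $a\unrhd b$. ∎

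### The main theorems

**Proof of Theorem 3.1:** Apply Lemma A.1, with $A=P$, to an accepted pair with $|a|<|b|$. It shows that $0$ is a rate. By Lemma A.2(a), we have $h\ge1$, and $c\unrhd c+p$ whenever $c$ $h$-covers $p$.

Let $(a,b)$ be any pair that passes $T_h$. Write $a=c+a'$ and $b=c+b'$, with $c=\min(a,b)$. By (C), each deficit $d$ satisfies $c+\epsilon a'\unrhd c+d$ for every $\epsilon>0$. If $b'\ne0$, take $\epsilon=1/|b'|$, multiply by $b'(d)$, and sum to get $a\unrhd b$. If $b'=0$, this is trivial. So the lifting is $T_h$. ∎

**Proof of Theorem 3.2:** Here (2) holds and 1 is a rate. We cannot have $i=j=0$. If we did, then for $w<q<p<u$, Lemma A.2(b) and (6) would give $2q\unrhd u+w\unrhd2p$, contrary to W2.

Thus $S_{h,i,j}$ is defined, and part (a) holds by the choice of the indices. Lemma A.3 gives part (b) when $|a|>|b|$. Uniqueness will follow from Proposition 2.3.

It remains to consider a pair $a\ne b$ of equal mass that passes $T_i$ and $B_j$, and is balanced if $i,j\ge1$. Write $a=c+a'$ and $b=c+b'$ as before. If $i,j\ge1$, we may treat the components of $D$ one at a time, each with the catalyst $c$. By (C), each resulting pair passes both tests. So in that case we assume that $D$ is connected.

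Replace each $p\in D$ by a chain $p^-<p<p^+$, leaving the weights at $p$. Adjoin a greatest point $\top$ and a least point $\bot$. Call a point *capped* if it is strictly below a surplus or is $i$-covered by $c$. Call it *floored* if it is strictly above a deficit or is $j$-covered from below by $c$.

The capped points form a downward-closed set. By (C), it contains every deficit and every $p^-$. Dually, the floored points form an upward-closed set containing every surplus and every $p^+$.

Write $q\leadsto p$ if there are weights $e$ on the surpluses and $f$ on the deficits, of arbitrarily small mass, such that

$$c+e+q\ \unrhd\ c+f+(1+|e|-|f|)\,p.$$

This relation is transitive, and it holds when $q\ge p$.

*Step 1: if $q<p$, $q$ is floored, and $p$ is capped, then $q\leadsto p$.* There are four cases.

1. If $p$ is below a surplus $s$ and $q$ is above a deficit $d$, then (2) gives $\epsilon s+q\unrhd\epsilon d+p$.
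2. If $p$ is $i$-covered and $q$ is above a deficit $d$, then Lemma A.2(b) gives $c+q\unrhd c+\epsilon d+(1-\epsilon)p$.
3. If $p$ is below a surplus $s$ and $q$ is $j$-covered from below, then (6) gives $c+\epsilon s+q\unrhd c+(1+\epsilon)p$.
4. Suppose that $p$ is $i$-covered and $q$ is $j$-covered from below. Replace every point by a two-point chain $Q$, obtaining $q_0<q_1<p_0<p_1$. Adjoin $z$ between $p_0$ and $p_1$. The weight $c[Q]$ $i$-covers $p_1$ and $j$-covers $q_0$ from below. With this catalyst understood, Lemma A.2(b), then (6), then Lemma A.2(b) again give
$$q_0+q_1\ \unrhd\ \tfrac32q_0+\tfrac12p_1\ \unrhd\ 2z\ \unrhd\ p_0+p_1.$$
By W4, $c+q\unrhd c+p$.

*Step 2: $s\leadsto d$ for every surplus $s$ and deficit $d$.* If $i=0$, then $\top$ is capped and $s\leadsto\top\leadsto d$. If $j=0$, then $\bot$ is floored and $s\leadsto\bot\leadsto d$.

Otherwise, take a shortest path from $s$ to $d$ in $D$. It alternates between peaks and valleys. Put $\hat p=p^-$ at a peak and $\hat p=p^+$ at a valley. If a valley $q$ is next to a peak $p$, then $q^+<p^-$. So $\hat p\leadsto\hat q$, and Step 1 gives $\hat q\leadsto\hat p$. Hence $\hat s\leadsto\hat d$.

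If $s$ is a peak, then $s>\hat s$. If $s$ is a valley, then $s$ is floored and $\hat s$ lies below a capped point. Either way, $s\leadsto\hat s$. Dually, $\hat d\leadsto d$.

*Step 3: $a\unrhd b$.* Let $\Delta$ be the product of the real simplex on the surpluses and the real simplex on the deficits. Let $\Gamma$ consist of its rational points $(e,f)$ such that $c+e\unrhd c+f$. The set $\Gamma$ is closed under rational convex combinations. By Step 2, it has points arbitrarily close to every vertex $(s,d)$ of $\Delta$.

The point $(a',b')/|a'|$ lies in the relative interior of $\Delta$. It therefore stays in the convex hull when the vertices are replaced by sufficiently close points of $\Gamma$. All these points are rational, so the coefficients can be chosen rational. Thus $(a',b')/|a'|\in\Gamma$, and $a\unrhd b$. ∎

**Proof of Theorem 3.3:** Some accepted pair has $m>0$, so rates exist. Let $\lambda$ be their infimum. A rate below 1 would give an accepted pair with $|a|<|b|$, so $\lambda\ge1$. Part (a) follows from Lemma A.3. For an accepted pair with $m>0$, the number $(k/m)^2$ is a rate, which gives (b). Under either hypothesis of (c), $k/m$ is a rate, which gives (c). ∎

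**Proof of Theorem 3.5:** A probabilistic rule satisfies A1 and A3. By A2, equally likely worlds have equal probability under each representing measure. Working in frames with large classes, we see that acceptance depends only on $a-b$ and is invariant under positive scaling. Hence W1–W3 and W5 hold.

If an accepted pair fails $T_3$, then cancelling $\min(a,b)$ gives an accepted pair that fails $T_1$. The same is true of the bottom tests. So $h,i,j\in\{0,3\}$.

We used W4 only in Lemma A.2 for $t\in\{1,2\}$, in Lemma A.3 for $h\in\{1,2\}$, and in the fourth case of Step 1. That case would now require $i=j=0$, which was excluded without W4. So all three theorems hold for probabilistic rules.

They give the first four rules on the list, and leave only the case $i=j=3$ of Theorem 3.2. In that case, we show that a rule accepting one unbalanced pair of equal mass accepts all those that pass $T_3$ and $B_3$.

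Let $K$ be the cone of differences $a-b$ of accepted pairs, and let $x\in K$ be unbalanced with total zero. After rescaling, its support splits into mutually incomparable parts $D_1,D_2$ with $x(D_1)=1=-x(D_2)$. Adjoin points $w_l<z_l<D_l<u_l$ for $l=1,2$. By (2), $K$ contains $\epsilon(u_l-w_l)+y$ for every $y$ of total zero supported strictly between $w_l$ and $u_l$. Adding two such vectors to $x$, we get

$$\epsilon(u_1-w_1)+\epsilon(u_2-w_2)+z_1-z_2\in K\qquad\text{for all }\epsilon>0.\tag{8}$$

By W3, this holds for any two mutually incomparable three-point chains.

Now let $y$ be unbalanced, have total zero, and pass $T_3$ and $B_3$. No component $C$ of its support is a single point. Choose $w_C<u_C$ in $C$ and adjoin $z_C$ between them. The vector $\sum_Cy(C)z_C$ is a nonnegative combination of differences $z_C-z_{C'}$. So, by (8),

$$y'=\sum_C\bigl(y(C)z_C+\epsilon(u_C-w_C)\bigr)\in K\qquad\text{for all }\epsilon>0.$$

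For small $\epsilon$, the vector $y-y'$ is balanced and passes both tests. It is in $K$ by Theorem 3.2, and hence so is $y$. The rule is therefore $S_{h,3,3}$ or $S^*_{h,3,3}$.

It remains to verify that the eight rules are distinct probabilistic liftings. Each depends only on $a-b$ and is invariant under positive scaling. For the six unstarred rules, Proposition 2.3 shows that the accepted differences form a convex cone.

For the starred rules, we must also show that balance is preserved by sums. Let $x$ and $y$ be balanced and pass both tests, and let $E$ be the union of their supports. No maximal or minimal point of $E$ cancels in $x+y$. Any path in $E$ can be rerouted so that its interior points are maximal or minimal. So the support of $x+y$ meets each component of $E$ in a connected set, on which $x+y$ has total zero. Thus $x+y$ is balanced.

The starred rules satisfy A5 because a component $C$ with at least two points yields a connected $C[Q]$. They differ from the unstarred rules on $(u_1-2w_1)+(2u_2-w_2)$, where $w_1<u_1$ and $w_2<u_2$ are mutually incomparable chains. They agree with their unstarred versions on total preorders, so all eight rules are distinct.

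Finally, fix one of the eight rules and a frame. Consider the real cone generated by the vectors $1_U-1_V$ for which $U\unrhd V$. A rational point of this cone is a nonnegative rational combination of the generators. So $1_U-1_V$ lies in the cone only if $U\unrhd V$. Being finitely generated, the cone is an intersection of closed half-spaces. It contains every $1_{\{w\}}$, so the functionals defining these half-spaces are nonnegative. Normalizing them gives the required probability measures. ∎

## References

Barberà, S., Bossert, W., & Pattanaik, P. K. (2004). Ranking sets of objects. In *Handbook of Utility Theory*, Vol. 2, pp. 893–977. Kluwer.

Chang, X. (2026). Dynamic preference logic of preference lifting. arXiv:2611.26643.

Cho, W. J. (2016). Incentive properties for ordinal mechanisms. *Games and Economic Behavior, 95*, 168–177.

d'Aspremont, C., & Gevers, L. (1977). Equity and the informational basis of collective choice. *Review of Economic Studies, 44*(2), 199–209.

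Dershowitz, N., & Manna, Z. (1979). Proving termination with multiset orderings. *Communications of the ACM, 22*(8), 465–476.

Dubois, D. (1986). Belief structures, possibility theory and decomposable confidence measures on finite sets. *Computers and Artificial Intelligence, 5*, 403–416.

Fritz, T. (2017). Resource convertibility and ordered commutative monoids. *Mathematical Structures in Computer Science, 27*(6), 850–938.

Halpern, J. Y. (1997). Defining relative likelihood in partially-ordered preferential structures. *Journal of Artificial Intelligence Research, 7*, 1–24.

Harrison-Trainor, M., Holliday, W. H., & Icard, T. F. (2017). Preferential structures for comparative probabilistic reasoning. In *Proc. AAAI 2017*. Corrected version: arXiv:2104.02287.

Harrison-Trainor, M., Holliday, W. H., & Icard, T. F. (2018). Inferring probability comparisons. *Mathematical Social Sciences, 91*, 62–70.

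Holliday, W. H., & Icard, T. F. (2013). Measure semantics and qualitative semantics for epistemic modals. In *Proc. SALT 23*, pp. 514–534.

Jouannaud, J.-P., & Lescanne, P. (1982). On multiset orderings. *Information Processing Letters, 15*(2), 57–63.

Kannai, Y., & Peleg, B. (1984). A note on the extension of an order on a set to the power set. *Journal of Economic Theory, 32*, 172–175.

Kratzer, A. (1991). Modality. In *Semantics: An International Handbook of Contemporary Research*, pp. 639–650. de Gruyter.

Lewis, D. K. (1973). *Counterfactuals*. Harvard University Press.

Maly, J. (2022). Ranking sets of objects: The complexity of avoiding impossibility results. *Journal of Artificial Intelligence Research, 73*. arXiv:2104.05425.

Martin, U. (1989). A geometrical approach to multiset orderings. *Theoretical Computer Science, 67*(1), 37–54.

Ore, O. (1955). Graphs and matching theorems. *Duke Mathematical Journal, 22*, 625–639.
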